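# Even Spacing Minimises the Mean In-Order Delivery Delay of an Open-Loop Streaming Code Over I.I.D. Lossy Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter using a low delay streaming code chooses in every slot between an information packet and a coded packet. Policies for this choice have been designed around a virtual receiver queue, which is only a surrogate for in-order delivery delay. We optimise the delay itself, assuming i.i.d. losses and ideal decoding. Without feedback, we show that even spacing of the coded packets minimises mean in-order delay over all schedules, for every loss probability and every rate below capacity. We give the minimum as an explicit series. The cost is not multimodular, so the classical theory of evenly spaced sequences does not apply. For a fixed rate and loss probability, we then show that feedback delayed by $d$ slots lowers the minimum by at most $e^{-Id+o(d)}$, where $I$ is the binary divergence between rate and capacity. This exponent is attained for almost every rate.

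## I. Introduction

This paper asks where coded packets should be placed in a stream that must be delivered in order across a lossy path. Garrido, Leith and Agüero [1] pose this as a decision problem, in which the transmitter chooses between an information packet and a coded packet using feedback that is $d$ slots old. They present their policies as a bridge between ARQ, which is optimal when feedback is immediate, and the open-loop code of [2], which inserts coded packets at regular intervals.

Is the second end of this bridge also optimal? The analysis in [1] cannot tell us, because it controls a virtual queue of unrepaired erasures, and a short queue need not mean a short delay. Packets are released only when the queue is exactly zero. A burst of coded packets makes that event likely, so an irregular schedule might have a longer queue and yet deliver sooner.

We show that this never happens on average. Assume i.i.d. erasures with probability $p=1-q$ and the ideal decoder of [1], and measure delay from the first transmission of a packet. Among all schedules of rate at least $r\in(0,q)$ that use no feedback, the least mean in-order delay is

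$$
D_\infty(r)=\frac1r\sum_{n\ge1}\frac1n\sum_{0\le j<rn}\binom nj q^jp^{n-j}\big(rn-j+j\min\{1,rn-j\}\big). \tag{1}
$$

It is attained by sending $\lfloor rk\rfloor$ information packets in the first $k$ slots (Theorem 1).

The same schedule is nearly optimal when feedback is late. Let

$$
I=I(r)=r\log\frac rq+(1-r)\log\frac{1-r}{p}.
$$

For fixed $p$ and $r$, no policy with feedback delay $d$ improves on (1) by more than $e^{-Id+o(d)}$ as $d\to\infty$ (Theorem 3). For almost every $r$, some policy gains this much (Theorem 4). All of these results concern the scheduling of the code in [1], and we make no claim about other code constructions.

## II. Related Work

The closest work is that of Karzand *et al.* [2]. For rates $(l-1)/l$ they find the busy period distribution of the evenly spaced code and an upper bound on its mean in-order delay. They also give numerical evidence that sending coded packets in groups is worse. Joshi *et al.* [3] show that, without feedback, even pacing gives the best inter-delivery tail exponent among full-rank codes, that exponent being $I$. We have not found an earlier optimality result for the mean delay of this code. With delayed feedback, particular schemes are analysed in [1], [4], [5], [6].

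Hajek [7] proved that evenly spaced sequences minimise the averages of multimodular costs, such as the mean length of a queue with exponential service. Altman *et al.* [8] develop this into a general theory. We show in Section IV-C that the in-order cost is not multimodular, for any $p$. Our proof retains the idea, familiar from the Frenkel–Kontorova model [9], of comparing a sequence with translates of a straight line. The inequalities needed for the comparison come instead from random walk theory [10] and the FKG inequality [11].

The virtual queue of [1] follows the same recursion as a lost-sales inventory with a lead time. For that model, Goldberg *et al.* [12] show that constant orders are asymptotically optimal, and Xin and Goldberg [13] bound the gap by a term that decays with exponent $I$. We borrow their observation that decisions are independent of the randomness within one lead time. Their next step applies Jensen's inequality to the queue length, and this is not available for in-order delay.

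## III. Preliminaries

### A. The Streaming Code

Let $X_k=1$ when the packet in slot $k$ is erased and $X_k=0$ otherwise. The $X_k$ are i.i.d. with mean $p\in(0,1)$. Let $S_k=1$ when slot $k$ carries a new information packet, and $S_k=0$ when it carries a random linear combination of all earlier information packets.

As in [1], [2], decoding is ideal: each received coded packet cancels one outstanding erasure, and delivery resumes when none remains. The virtual queue at the end of slot $k$ therefore satisfies

$$Q_k=[Q_{k-1}+S_k-(1-X_k)]^+,\qquad Q_0=0 .$$

Let $N_k$ count the information packets sent, and $R_k$ the packets of either kind received, up to slot $k$. Put $Y_k=N_k-R_k$, and let $\sigma_k$ be the last minimiser of $Y_j$ over $j\le k$. This is the last time at which the queue was empty. Hence

$$
Q_k=Y_k-Y_{\sigma_k},\qquad H_k=N_k-N_{\sigma_k}, \tag{2}
$$

where the *backlog* $H_k$ is the number of information packets sent but not yet delivered. The difference $H_k-Q_k=R_k-R_{\sigma_k}$ is the number of received packets waiting at the receiver.

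### B. Decision Problem

A policy with feedback delay $d\ge1$ chooses $S_k$ as a function of $(X_j)_{j\le k-d}$ and an independent random seed. An *open-loop* policy uses only the seed. A policy has rate at least $r$ if $\liminf_T E[N_T]/T\ge r$, and we always take $0<r<q$.

A packet adds one to $H_k$ for each slot that it waits, so the mean in-order delay is

$$D=\limsup_{T\to\infty}\frac{\sum_{k\le T}E[H_k]}{E[N_T]} .$$

Let $D_d(r)$ be the infimum of $D$ over policies with feedback delay $d$ and rate at least $r$. Let $D_\infty(r)$ be the corresponding open-loop infimum.

The model of [1] also allows random arrivals and idle slots, and our lower bounds cover both. Arrivals that are independent of the erasures can be included in the seed. Filling an idle slot with a coded packet never increases the backlog.

To treat the queue and the backlog together, fix $\theta\in(0,1]$ and define the cost

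$$c_k=(H_k-Q_k)+\theta Q_k .$$

Then $\theta H_k\le c_k\le H_k$. The case of main interest is $\theta=1$, where $c_k=H_k$.

### C. Restarting the Receiver

A *schedule* is an integer sequence $N$ with increments in $\{0,1\}$. It *tracks* $r$ if $|N_k-rk|$ is bounded. We also use tracking schedules indexed by $k\in\mathbb Z$. For these $Y_j\to\infty$ almost surely as $j\to-\infty$, so (2) still makes sense.

A superscript $(n)$, as in $H_k^{(n)}$, refers to the system restarted empty at time $k-n$. This restricts the minimisation in (2) to $[k-n,k]$. Thus $Q_k^{(n)}$ and $H_k^{(n)}$ are nondecreasing in $n$ and are bounded by $Q_k$ and $H_k$.

Throughout, $K$ denotes a constant that may change between occurrences. It may depend on fixed parameters, but not on time indices, horizons or $d$.

**Lemma 1.**

(a) *If $|N_j-rj|\le a$ for all $j$, then $E|c_k-c_k^{(n)}|\le K(n+1)e^{-In}$ for $n\ge0$. This holds even if $N$ depends on the erasures.*

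(b) *Suppose a deterministic schedule of length at most $T$, started empty, ends with mean queue at most $a$. After $\lceil T^{2/3}\rceil$ further coded slots, the queue is non-empty with probability at most $Ke^{-T^{1/3}/K}$.*

*Proof.* (a) The two costs agree unless $k-\sigma_k=i$ for some $i>n$. In that case both lie in $[0,i]$ and $R_k-R_{k-i}<ri+2a$. By Chernoff's bound this has probability at most $Ke^{-Ii}$. Now sum over $i>n$.

(b) Consider the queue at the end of the schedule minus the number of further packets received. Its mean is at most $a-qT^{2/3}$. It depends on at most $2T$ independent bits, each of which changes it by at most one. The claim follows from McDiarmid's bounded differences inequality. ∎

## IV. Low Delay Open-Loop Schedules

### A. Introduction

We call $L_k=\lfloor rk+u\rfloor$ the *evenly spaced* schedule with phase $u$. After computing its cost, we show that other schedules can be brought to it by exchanges that never increase the expected total cost. Each exchange is made at the slot where the schedule is furthest ahead of the line $rk$.

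### B. Delay of the Evenly Spaced Schedule

Let $B_n$ count the receptions in $n$ successive slots, and put

$$Z_n=rn-B_n,\qquad W=\max_{n\ge0}Z_n,\qquad \pi_*=P(W=0)>0 .$$

We use two classical identities [10, Chs. XII and XVIII]. The first is $E[W]=\sum_{n\ge1}E[Z_n^+]/n$. The second states that, for $z>0$,

$$
\sum_{j\ge1}\frac1jP(n\text{ is the }j\text{th strict ascending ladder epoch},\ Z_n=z)=\frac1nP(Z_n=z). \tag{3}
$$

**Lemma 2.** *Let $\rho=\min\{i:Z_i>0\}$ and, for $y>0$, let $\tau(y)=\min\{i:Z_i>W-y\}$. Then*

$$E[B_{\tau(y)}]=\frac{E[B_\rho;W\ge y]}{\pi_*}=\sum_{n\ge1}\frac1nE[B_n;Z_n\ge y].$$

*Proof.* Cut the walk at its strict ascending ladder epochs. The number $J$ of complete pieces satisfies $P(J\ge j)=(1-\pi_*)^j$, and their heights sum to $W$. Piece $j$ is completed by time $\tau(y)$ exactly when the heights of pieces $j,\dots,J$ sum to at least $y$. By the strong Markov property it contributes $(1-\pi_*)^{j-1}E[B_\rho;W\ge y]$ to $E[B_{\tau(y)}]$. Summing over $j$ gives the first equality.

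Given $J$, the pieces are exchangeable. Therefore

$$E[B_\rho;W\ge y]=\pi_*\sum_{j,n}\frac1jE[B_n;\ n\text{ is the }j\text{th ladder epoch},\ Z_n\ge y],$$

and (3) gives the second equality. ∎

Define

$$v(r)=\sum_{n\ge1}\frac{E[Z_n^+]}n,\qquad b(r)=\sum_{n\ge1}\frac{E[B_n\min\{1,Z_n^+\}]}n,\qquad f_\theta=b+\theta v .$$

Both series converge geometrically, and the right-hand side of (1) is $f_1(r)/r$.

**Lemma 3.** *The two-sided evenly spaced schedule with uniform phase has $E[Q_k]=v(r)$ and $E[H_k-Q_k]=b(r)$. For any fixed phase, the time average of $E[c_k]$ is $f_\theta(r)$. The function $f_\theta$ is increasing and strictly convex on $[0,q)$, with $f_\theta(0)=0$.*

*Proof.* Count slots backwards from $k$. The last $i$ slots contain $\lceil ri-U\rceil$ information packets, where $U$ is the fractional part of $rk+u$. Thus $Q_k=\max_i\lceil Z_i-U\rceil=\lceil W-U\rceil$, which has mean $E[W]$.

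The first maximiser is $\tau(V)$, where $V=W-U+1-\lceil W-U\rceil$. This variable is uniform on $(0,1]$ and independent of the walk. Hence $H_k-Q_k=B_{\tau(V)}$, and integrating Lemma 2 over $y\in(0,1]$ gives $b(r)$.

For a fixed phase, $E[c_k^{(n)}]$ is a step function of $U$. If $r$ is irrational, $U$ is equidistributed as $k$ varies. If $r$ has denominator $l$, the function is constant on the intervals $[j/l,(j+1)/l)$, and $U$ visits each of them once per period. In both cases the time average equals the phase average. Lemma 1(a) lets us take $n\to\infty$.

The $n$th term of $f_\theta$ is continuous and piecewise linear in $r$, with slope $\theta P(B_n\le j)+jP(B_n=j)$ on $(j/n,(j+1)/n)$. Since $P(B_n=j)>P(B_n=j-1)$ for $j<nq$, this slope increases strictly at every $j/n\in(0,q)$. These points are dense as $n$ varies, so the sum is strictly convex. ∎

### C. Exchanging Two Packets

Take a deterministic two-sided schedule that tracks $r$ and has $S_0=1$, $S_1=0$. Normalise so that $N_0=R_0=0$. *Lowering* the schedule at $0$ means replacing $N_0$ by $-1$, so that the coded packet is sent first.

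For $n\ge0$ let $G_n=\{R_i\le N_i\text{ for }0\le i\le n\}$, and let $t_n$ be the last $i\in[0,n]$ with $R_i=N_i$. We summarise the past and the future of the original schedule by

$$\pi=P(Q_0=0),\qquad \pi'=E[H_0-1;\,Q_0=1],$$

$$\kappa=\sum_{n\ge0}P(G_n),\qquad \kappa'=\sum_{n\ge0}E[R_{t_n};G_n].$$

All four are finite by Chernoff's bound.

**Lemma 4.** *Lowering at $0$ decreases the expected cost, summed over all slots, by*

$$\theta(1-\pi\kappa)+\pi'\kappa-\pi\kappa'. \tag{4}$$

*Proof.* Keep the erasures fixed. The only value of $Y$ that changes is $Y_0$, which falls from $0$ to $-1$. Slots $n<0$ are unaffected, so let $n\ge0$.

The minimum of $Y$ up to $n$ falls exactly when $Q_0=0$ and $G_n$ occurs. So $Q_n$ decreases by $\mathbf 1_{n=0}-\mathbf 1_{G_n}\mathbf 1_{Q_0=0}$.

The delivered count $N_{\sigma_n}$ can change only if $0$ is the last minimiser after lowering. This happens exactly when $Q_0\le1$ and $G_n$ occurs, and the new count is then $-1$. The old count was $R_{t_n}$ if $Q_0=0$, and $-H_0$ if $Q_0=1$. So $H_n$ decreases by

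$$\mathbf 1_{n=0}+\mathbf 1_{G_n}\big[(H_0-1)\mathbf 1_{Q_0=1}-(R_{t_n}+1)\mathbf 1_{Q_0=0}\big]. \tag{5}$$

Past and future erasures are independent. Taking expectations and summing over $n$ gives (4). ∎

Formula (5) also shows why [7] does not apply. Start empty, send $a$ information packets ending in slot $0$, and send a coded packet in slot $1$. Lowering at $0$ then saves

$$pq^a\big(pa(a-1)/2-2q\big)$$

more in $E[H_2]$ when slot $2$ carries information than when it is coded. Multimodularity requires this quantity to be at most zero, but it is positive for large $a$.

### D. Bounding the Past and the Future

In this subsection $r$ is irrational, so the values $Z_n$ are distinct. We call $k$ a *peak* if it maximises $N_j-rj$ over all $j\in\mathbb Z$. With our normalisation, a peak at $0$ means that $N_j\le\lfloor rj\rfloor$ for all $j$. This forces $S_0=1$ and $S_1=0$.

A star denotes a quantity for the reference schedule $\lfloor rj\rfloor$. That schedule has $Q_0=\lceil W\rceil$, so $\pi_*$ keeps its earlier meaning. We first show that (4) vanishes for it.

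**Lemma 5.** *We have $\pi_*\kappa_*=1$ and $\pi'_*/\pi_*=\kappa'_*/\kappa_*$.*

*Proof.* Reading slots forwards, $G_n^*$ is the event that $Z_0,\dots,Z_n\ge0$, and $t_n^*$ is the last $i\le n$ with $Z_i<1$. Reverse these $n$ steps. Then $G_n^*$ becomes the event that $Z_n$ is the largest value so far. Hence $\pi_*P(G_n^*)=P(Z_n=W)$, and these probabilities sum to one.

Under the same reversal, $R_{t_n^*}$ becomes $B_n-B_{\tau(1)}$ on $\{Z_n=W\}$. Lemma 2, used with $y=1$ and with $y\downarrow0$, gives

$$\kappa'_*/\kappa_*=\pi_*\kappa_*'=E[B_\rho;0<W<1]/\pi_* .$$

Reading slots backwards, $Q_0=1$ exactly when $0<W<1$, since $W=1$ is impossible. On this event $H_0-1=B_\rho$. So the last expectation equals $\pi'_*$. ∎

For the next two lemmas, note that any event $G$ determined by $n$ slots satisfies

$$p\,\frac{d}{dp}P(G)=E[n-B_n/q;\,G]. \tag{6}$$

If erasures can only help $G$ to occur, Russo's formula says that (6) equals the expected number of *pivotal* erasures. These are the erasures whose replacement by a reception changes whether $G$ occurs. If erasures can only hinder $G$, the sign is reversed.

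**Lemma 6.** *If $0$ is a peak, then $\pi\le\pi_*$ and $\pi'\ge\pi\,\pi'_*/\pi_*$.*

*Proof.* Restart the system at time $-n$ and read slots backwards from $0$. Put $M_i=-N_{-i}$, so that $M_i\ge M_i^*=\lceil ri\rceil$. The queue at time $0$ is $Q=\max_{i\le n}(M_i-B_i)$. If $\tau$ is the first maximiser, the backlog is $Q+B_\tau$. Let

$$\Omega=\{Q=0\}=\{B_i\ge M_i\text{ for all }i\le n\}\subseteq\Omega_* .$$

Pivotal erasures for $\Omega$ exist only when $Q=1$, and they are the $\tau-B_\tau$ erasures up to $\tau$. By (6),

$$E[\tau-B_\tau;Q=1]=E[B_n/q-n;\Omega].$$

On $\{Q=1,\tau=i\}$, slot $i$ is erased and $Z_i=z_i:=ri+1-M_i$. Replacing this erasure by a reception is a bijection onto $\Omega\cap\{B_{i-1}<M_i\}$, and it multiplies probabilities by $q/p$. Since $(1-r)B_\tau=r(\tau-B_\tau)-Z_\tau$, we obtain

$$
(1-r)\frac{E[B_\tau;Q=1]}{P(\Omega)}=rE[B_n/q-n\mid\Omega]-\frac pq\sum_{i=1}^nz_i\,P(B_{i-1}<M_i\mid\Omega). \tag{7}
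$$

We compare (7) with its starred version. The paths $(B_0,\dots,B_n)$ in $\Omega_*$ form a distributive lattice under pointwise maximum and minimum. Their weights $p^n(q/p)^{B_n}$ are log-modular, and $\Omega$ is an increasing subset. By the FKG inequality [11], every increasing function of the path has at least as large a mean given $\Omega$ as given $\Omega_*$.

In particular, the first term of (7) is at least its starred value. For the sum there are two cases.

- If $M_i=M_i^*$, then $z_i=z_i^*>0$. The event $\{B_{i-1}<M_i\}$ is decreasing, so its conditional probability is at most the starred one.
- If $M_i>M_i^*$, then $z_i<0<z_i^*$.

In both cases the $i$th summand is at most its starred value. Hence the left side of (7) is at least its starred value. Let $n\to\infty$, using dominated convergence with the integrable bound $H_0$. ∎

**Lemma 7.** *If $0$ is a peak, then $\kappa\le\kappa_*$ and $\kappa'\le\kappa\,\kappa'_*/\kappa_*$.*

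*Proof.* Read slots forwards. Regard $G_n$ as a set of erasure patterns of length $n$, and let $\mathcal G=\bigcup_nG_n$. Then $\mathcal G\subseteq\mathcal G_*$ and $\kappa=\sum_{\omega\in\mathcal G}P(\omega)$.

The pivotal erasures for $G_n$ are those up to $t_n$. Using (6) and $(1-r)B_t=r(t-B_t)-Z_t$,

$$(1-r)\kappa'=\sum_nE\big[r(n-B_n/q)-Z_{t_n};\,G_n\big].$$

For $\omega\in\mathcal G_*$ of length $n$, let $\zeta(\omega)=Z_{t_n^*}$ be the last value of the walk that lies below $1$. Put

$$\phi(\omega)=r(n-B_n/q)-\zeta(\omega).$$

On $G_n$ we have $B_i\le N_i\le\lfloor ri\rfloor$, so $t_n\ge t_n^*$. Either these times agree or $Z_{t_n}\ge1$. Thus $Z_{t_n}\ge\zeta(\omega)$, and

$$(1-r)\kappa'\le\sum_{\omega\in\mathcal G}P(\omega)\phi(\omega),\qquad (1-r)\kappa'_*=\sum_{\omega\in\mathcal G_*}P(\omega)\phi(\omega). \tag{8}$$

These sums converge absolutely, because $P(G_n^*)\le e^{-In}$.

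Now take $\omega\in\mathcal G_*\setminus\mathcal G$. Let $e$ be the first time at which $B_e>N_e$, and let $j$ minimise $Z$ on $[e,n]$. Cut $\omega$ at $j$ into a prefix $\omega'$ and a suffix $\omega''$. The suffix belongs to $\mathcal G_*$. Replacing it by any other member of $\mathcal G_*$ gives a pattern in $\mathcal G_*\setminus\mathcal G$ with the same cut. So $\mathcal G_*\setminus\mathcal G$ is in bijection with $\mathcal P\times\mathcal G_*$, where $\mathcal P$ is the set of possible prefixes. Writing $m=\sum_{\omega'\in\mathcal P}P(\omega')$, we get

$$\kappa=(1-m)\kappa_* .$$

We claim that $\zeta(\omega)\le Z_j+\zeta(\omega'')$. This is immediate when $Z_j\ge1$. Otherwise $\zeta(\omega)-Z_j$ is the last value of the suffix walk below $1-Z_j$. Its last value below $1$ is either that same value or is at least $1-Z_j$, which proves the claim.

Since $r<q$, we also have $r(j-B_j/q)\ge Z_j$. Together these give $\phi(\omega)\ge\phi(\omega'')$. The patterns in $\mathcal G_*\setminus\mathcal G$ therefore contribute at least $m(1-r)\kappa'_*$ to the second sum in (8). Hence $\kappa'\le(1-m)\kappa'_*$, as required. ∎

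At a peak, Lemmas 5–7 give $\pi\kappa\le1$ and $\pi'\kappa\ge\pi\kappa'$. So (4) is non-negative: *lowering a peak never increases the expected total cost.*

### E. Optimality of Even Spacing

**Lemma 8.** *If a deterministic schedule tracks an irrational $r\in(0,q)$, then*

$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^TE[c_k]\ge f_\theta(r).$$

*Proof.* Suppose $|N_k-rk|\le a$, and let $L$ be evenly spaced with phase $u\in[-a-1,-a]$. Keep $N$ on $[0,T]$. Extend it by $\max\{L_k,k\}$ for $k<0$ and by $\max\{L_k,N_T\}$ for $k>T$. The resulting schedule $\tilde N$ satisfies $\tilde N\ge L$, equals $L$ outside $[-K,T+K]$, and tracks $r$ with a bound independent of $T$.

A slot with $\tilde N_k>L_k$ has $\tilde N_k-rk>u$, while every other slot has $\tilde N_k-rk\le u$. So, unless $\tilde N=L$, there is a peak at which $\tilde N_k>L_k$. Lowering such peaks in turn reaches $L$ after finitely many steps. Hence

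$$\sum_{k\in\mathbb Z}E[c_k(\tilde N)-c_k(L)]\ge0 .$$

By Lemma 1(a), the terms outside $[1,T]$ total $O(1)$, and so does the effect of restarting $\tilde N$ at time $0$. Averaging over $u$ and using Lemma 3 gives $\sum_{k=1}^TE[c_k]\ge Tf_\theta(r)-O(1)$. ∎

We next remove both restrictions on the schedule.

**Lemma 9.** *Let $\lambda\ge0$ and $g=\inf_{0\le s<q}\{f_\theta(s)-\lambda s\}$. Every deterministic schedule of length $T$, started empty, satisfies*

$$\sum_{k=1}^T\big(E[c_k]-\lambda S_k\big)\ge Tg-KT^{2/3}.$$

*Proof.* Note that $-\lambda\le g\le0$. A final slot with $E[c_k]>\lambda$ contributes at least $g$ and can be discarded. So we may assume that $E[H_T]\le\lambda/\theta$. We may also assume that $T$ is large and that $N_T>0$.

Append $\lceil T^{2/3}\rceil$ coded slots to form a block of length $T_1$. The mean backlog in each added slot is at most $\lambda/\theta$. Since $N_T-qT\le E[Q_T]\le\lambda/\theta$, we have $N_T-qT_1\le-1$ for large $T$.

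Choose an irrational $s$ between $N_T/(T_1+1)$ and $N_T/T_1$, so that $s<q$. Repeat the block indefinitely, adding one more coded slot where needed so that block $i$ ends at $\lfloor iN_T/s\rfloor$. The resulting schedule tracks $s$.

Compare this system with one that is emptied at each block boundary. Their costs in slot $k$ differ only if the current busy period began in an earlier block. Suppose that $n$ whole blocks lie between that block and the present one. Then the earlier block, run from empty, ended with a queue in $[1,T]$. Moreover, $Y$ fell by less than $T$ over the next $n$ blocks, and $H_k\le(n+2)T$.

The first of these events has probability at most $Ke^{-T^{1/3}/K}$ by Lemma 1(b). The second is independent of it. Since $Y$ falls by at least $n$ in mean over these blocks, which span at most $3nT$ slots, Hoeffding's inequality bounds its probability by $e^{-n/(6T)}$ for $n\ge2T$. Summing over $n$, the mean costs differ by at most $KT^3e^{-T^{1/3}/K}$ per slot.

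The mean block length is $N_T/s\le T_1+1$. Lemma 8 therefore gives

$$\sum_{k=1}^TE[c_k]+KT^{2/3}\ge\frac{N_T}{s}f_\theta(s)\ge\lambda N_T+(T_1+1)g,$$

and the claim follows. ∎

**Theorem 1.** *For every $p\in(0,1)$ and $r\in(0,1-p)$, the least mean in-order delay $D_\infty(r)$ of an open-loop policy is given by (1). Every evenly spaced schedule of rate $r$ attains it.*

*Proof.* Attainment follows from Lemma 3. For the lower bound, take $\theta=1$ and let $\lambda$ be a subgradient of $f_1$ at $r$, so that $g=f_1(r)-\lambda r\le0$. Conditioning on the seed and applying Lemma 9,

$$\sum_{k\le T}E[H_k]\ge\lambda E[N_T]+Tg-o(T).$$

Dividing by $E[N_T]$ gives $D\ge\lambda+g/r=f_1(r)/r$. ∎

At rate $(l-1)/l$, the theorem says that the code of [2] is optimally scheduled, and (1) replaces the upper bound in [2] by an exact value. For small $p$ this value is $pl(l+1)/6+O(p^2)$.

### F. Relating Excess Delay and Excess Queue

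**Theorem 2.** *Suppose an open-loop policy has rate at least $r$, and that the time averages $\bar H$ and $\bar Q$ of $E[H_k]$ and $E[Q_k]$ exist and are finite. Then*

$$\bar H-f_1(r)\ \ge\ \bar Q-v(r).$$

*Proof.* Lemma 9, with $\lambda$ a subgradient of $f_\theta$ at $r$, gives $\bar H-\bar Q+\theta\bar Q\ge b(r)+\theta v(r)$. Let $\theta\downarrow0$. ∎

So, without feedback, any increase in the virtual queue over even spacing raises the backlog by at least as much. Equivalently, even spacing minimises the mean number of received packets waiting at the receiver. This gives a precise sense in which the surrogate of [1] is reliable.

## V. Generalising to Delayed Feedback

In this section $\theta=1$ and $f=f_1$.

### A. Bounding the Gain From Feedback

The last $d$ decisions are independent of the last $d$ erasures, so Theorem 1 should almost apply to a policy with feedback. The difficulty is that busy periods can outlast $d$ slots when the policy overloads the path for a while. We show that such stretches do not pay.

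**Theorem 3.** *For fixed $p\in(0,1)$ and $r\in(0,1-p)$, as $d\to\infty$,*

$$0\le D_\infty(r)-D_d(r)\le e^{-Id+o(d)} .$$

*Proof.* Take $\lambda$ and $g$ as in Theorem 1. Let $F_k$ be the mean backlog left by the decisions $S_{k-d+1},\dots,S_k$ when they are run from empty with independent erasures. Any policy with feedback delay $d$ has $E[H_k]\ge E[H_k^{(d)}]=E[F_k]$ for $k\ge d$.

A binary sequence is a walk in the finite graph whose vertices are the words of length $d$. Give step $k$ the weight $F_k-\lambda S_k$, and let $g_d$ be the least mean weight of a cycle. A walk splits into cycles and a path of bounded length, so any $T$ steps weigh at least $Tg_d-O(1)$ for fixed $d$. Applied to the evenly spaced sequence, this shows that $g_d\le g\le0$. Applied to a policy, it gives

$$D_d(r)\ge\lambda+g_d/r=D_\infty(r)-(g-g_d)/r. \tag{9}$$

Take a periodic sequence attaining $g_d$, and put $e_k=F_k-\lambda S_k-g_d$. These reduced weights sum to zero over its period. They sum to at least zero over the period of any other periodic sequence.

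Fix $r'\in(r,q)$. We claim that, for large $d$, every window of length $n\in[\lfloor d/2\rfloor,d]$ in this sequence contains at most $r'n$ information packets.

Suppose some window contains more. Within it, $F_k$ is at least the mean backlog of the system restarted at the beginning of the window. Apply Lemma 9 with a subgradient of $f$ at $r'$, which is at least $\lambda$. This gives

$$\sum_{k\in\text{window}}e_k\ge n\big(f(r')-\lambda r'-g\big)-Kn^{2/3}. \tag{10}$$

The bracket is positive by strict convexity.

Let $t$ be the last slot before the window with $F_t\le\lambda$. Such a slot exists because $g_d\le0$. The slots strictly between $t$ and the window have $e_k\ge0$. Within a long multiple of the period, replace those slots and the window by $\lceil d^{2/3}\rceil$ coded slots.

Each inserted slot has $F_k\le\lambda$. Since $g_d\ge-\lambda$, it has $e_k\le2\lambda$. By Lemma 1(b), the system started at $t-d$ is empty after the inserted slots, except with probability $Ke^{-d^{1/3}/K}$. So each of the next $d$ values of $F_k$ rises by at most $Kde^{-d^{1/3}/K}$, and the remaining values are unchanged.

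By (10) we have removed a reduced weight of order $d$, and we have added $O(d^{2/3})$. For large $d$ the new periodic sequence has negative total reduced weight. This contradiction proves the claim.

Splitting longer windows into pieces shows that every window of length $n\ge d$ contains at most $r'n$ information packets. As in Lemma 1(a), the periodic schedule then satisfies

$$E[H_k]-F_k\le\sum_{n>d}ne^{-I(r')n}\le Kde^{-I(r')d}.$$

Applying Lemma 9 to it with $T\to\infty$ gives $g\le g_d+Kde^{-I(r')d}$. Substitute this in (9) and let $r'\downarrow r$. ∎

### B. A Policy That Attains the Exponent

Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Theorem 4.** *Suppose $r\in(0,1-p)$ is irrational and $\|nr\|\ge e^{-o(n)}$. Then, as $d\to\infty$,*

$$D_\infty(r)-D_d(r)=e^{-Id+o(d)} .$$

The condition holds for almost every $r$, by the Borel–Cantelli lemma.

*Proof.* By Theorem 3, it suffices to construct a policy with this gain. Take the two-sided evenly spaced schedule $L$ with uniform phase $u$, drawing the erasures in slots $k\le0$ from the seed. Starting the real system empty can only reduce its backlog.

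Let $\eta=\min_{1\le n\le2d}\|nr\|=e^{-o(d)}$. Call $k$ a *site* if the fractional part of $rk+u$ is below $\eta$. Sites are more than $2d$ apart. Since $\eta\le\min\{r,1-r\}$, each site has $S_k=1$ and $S_{k+1}=0$.

Let $\Gamma_k$ be the decrease in total backlog caused by lowering $L$ at site $k$ alone, with $\Gamma_k=0$ if $k$ is not a site. Suppose that we lower the sites selected by a stationary rule $\chi_k\in\{0,1\}$. The rate remains $r$. Each $H_k^{(2d)}$ is affected by at most one site, so the effects on it are additive. By Lemma 1(a) and stationarity, the mean backlog falls by

$$E[\chi_0\Gamma_0]+O(d^2e^{-2Id}).$$

Lowering every site gives the evenly spaced schedule with phase $u-\eta$, which has the same mean backlog as $L$. Therefore $E[\Gamma_0]=O(d^2e^{-2Id})$.

Now let $\xi_k=E[\Gamma_k\mid u,(X_j)_{j\le k-d}]$, and lower site $k$ exactly when $\xi_k>0$. This policy respects the feedback delay. It reduces the mean backlog by

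$$\tfrac12E|\xi_0|+O(d^2e^{-2Id}). \tag{11}$$

To bound $E|\xi_0|$, fix $u$ so that $0$ is a site. All queues below are those of $L$. By (5), on $\{Q_{-d}=1\}$ the variable $\xi_0$ is an affine function of $H_{-d}$ with slope $\kappa P_1\ge P_1$. Here $P_1$ is the probability that a queue started from $1$ at time $-d$ stays positive and equals $1$ at time $0$.

Each of the states $(Q_{-d},H_{-d})=(1,1)$ and $(1,2)$ has probability at least $1/K$. Indeed, the queue is empty with probability at least $\pi_*$ just before the last, or second last, information packet up to slot $-d$. It then suffices to erase that packet and all later coded packets, and to receive any later information packet. This fixes a bounded number of slots. Hence $E[\,|\xi_0|\mid u]\ge P_1/K$.

Finally, let $x$ be the fractional part of $u-rd$, and read slots forwards from $-d$. Then $P_1$ is the probability that $B_d=\lfloor rd+x\rfloor$ and that $Z_i\ge-x$ for all $i\le d$. Take any pattern with this value of $B_d$ and rotate it cyclically to begin at a minimum of $Z$. The rotated walk stays at or above $\min\{0,Z_d\}\ge-x$. By Stirling's formula,

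$$P_1\ge\frac1dP(B_d=\lfloor rd+x\rfloor)\ge\frac{d^{-3/2}e^{-Id}}K .$$

Slot $0$ is a site with probability $\eta$. So (11) is at least $\eta d^{-3/2}e^{-Id}/K-Kd^2e^{-2Id}=e^{-Id+o(d)}$. Dividing by $r$ converts backlog to delay. ∎

## VI. Conclusions

For i.i.d. erasures and ideal decoding, we have solved the open-loop case of the decision problem in [1] with mean in-order delay as the objective. Even spacing is optimal at every rate below capacity, and its delay is the series (1). Although the cost is not multimodular, an exchange made where the schedule is furthest ahead never increases it, and that is enough.

At a fixed rate, late feedback improves on this schedule by an amount that is exponentially small in $d$, and we have found the exponent for almost every rate. For the remaining rates, which include the rational ones, we have proved only the upper bound on the gain. We have not determined the optimal policy at a given finite $d$, and the exchange argument does not cover correlated losses.
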